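\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Gm}{{\bf G}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\gv}{{\bf g}}
\newcommand{\hv}{{\bf h}}
\newcommand{\tv}{{\bf t}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\lv}{\boldsymbol{\lambda}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Jc}{{\cal J}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Qc}{{\cal Q}}
\newcommand{\Rc}{{\cal R}}
\newcommand{\Vc}{{\cal V}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{$K$-Unicast Two-Hop Interference Networks:\\ The Topologies with Full Generic Capacity}
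\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider layered two-hop networks with $K$ source--destination pairs, any number of relays, single-antenna nodes and arbitrary connectivity. For channel coefficients drawn at random from a large finite field $\FF_q$, we determine exactly which topologies allow every user to approach the interference-free rate $\log q$. The answer is a Hall-type counting condition on the network graph, which can be tested in polynomial time. When it fails, every code, linear or not, loses a fraction of $\log q$ that is bounded below in terms of $K$ alone. The same condition decides whether the Gaussian network has $K$ degrees of freedom, for almost all constant real gains. The main tool is a theorem on pairs of matrices with prescribed zero patterns, each generic on its own, whose product vanishes in prescribed positions.
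\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

For a single flow, the high-SNR capacity of a wireless relay network with generic gains can be read from its graph \cite{ADT}. For several flows, the most basic question of this kind is whether the relays can remove all interference at no loss of rate. In a fully connected two-hop network with $K$ users, scalar neutralization does so with $K(K-1)+1$ relays \cite{Rankov}. Alignment brings this number down to $K$. This was shown for $K=2$ in \cite{Gou}, and for all $K$ in \cite{Cake} by {\em aligned network diagonalization}. Hong and Caire \cite{HongCaire} carried the two-user scheme over to $\FF_{p^m}$, where it gives the sum-rate $(2m-1)\log p$ under a condition on the coefficients.

For arbitrary connectivity, the closest results are two theorems of Shomorony and Avestimehr. They found the degrees of freedom (DoF) of all layered networks with two users \cite{TwoUnicast}. They also characterized the two-hop topologies with $K$ DoF when there are exactly $K$ relays \cite{CutSet}; see \cite{RankMatching} for a rank-matching view of that result. With $K$ relays both hops are square, and one hop must imitate the inverse of the other. With more relays there is no distinguished inverse to imitate. Some relays may have to be switched off, others may serve only to cancel interference, and one must decide whether all the cancellations are compatible.

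\textbf{Our Contribution:} We answer the question for all layered two-hop topologies with single-antenna nodes and generic coefficients, for any number of users and relays. Suppose that every source in a set $J$ interferes with every destination in a set $D$. We call this a bottleneck if fewer than $|D|+|J|$ relays lie between the two sets. We prove that all users can approach the interference-free rate if and only if some set of relays has no bottleneck and still connects each source to its own destination. The criterion is the same over large finite fields of any characteristic (Theorem~\ref{thm:main}) and for constant real Gaussian channels (Theorem~\ref{thm:gauss}), and it can be checked by maximum-flow computations. As an application, if each link is present independently with a fixed probability $\theta$, then $K/\theta$ relays is a sharp threshold as $K\to\infty$.

As in \cite{Cake}, each hop of our scheme imitates a virtual channel. The new task is to find two virtual channels that have a diagonal product, although neither satisfies any polynomial relation of its own. Section~\ref{sec:alg} shows that bottlenecks are the only obstruction. Our results are asymptotic in the field size or the SNR. When the criterion fails we prove a loss, but we do not determine its exact size.

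%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generic Matrices with Vanishing Products}\label{sec:alg}

Let $\KK$ be a field, and let $\Omega$ be an algebraically closed extension of infinite transcendence degree. A matrix over $\Omega$ with a prescribed zero pattern is {\em generic} if its free entries are algebraically independent over $\KK$. By Hall's theorem, the columns of a generic matrix are independent if and only if, for every $s$, any $s$ columns have free entries in at least $s$ rows \cite{Edmonds}. A vector {\em chosen generically} in a subspace has coordinates that are algebraically independent over all earlier choices.

\begin{definition}
A {\em system} consists of finite sets $\Dc,\Jc,\Rc$, supports $T_k\subseteq\Rc$ for $k\in\Dc$ and $S_j\subseteq\Rc$ for $j\in\Jc$, and a set $E\subseteq\Dc\times\Jc$. A {\em solution} is a matrix $\Gm$ with rows $\gv_k\in\Omega^{\Rc}$ supported on $T_k$, together with a matrix $\Hm$ with columns $\hv_j\in\Omega^{\Rc}$ supported on $S_j$, such that
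\begin{equation*}
\gv_k\cdot\hv_j=0\quad\mbox{for all }(k,j)\in E.
\end{equation*}
We write $T(D)=\bigcup_{k\in D}T_k$ and $S(J)=\bigcup_{j\in J}S_j$. \hfill$\lozenge$
\end{definition}

\begin{theorem}\label{thm:hall}
Suppose that
\begin{equation}
|T(D)\cap S(J)|\ \geq\ |D|+|J| \label{eq:hall}
\end{equation}
for all nonempty $D,J$ with $D\times J\subseteq E$. Choose $\Hm$ generic, and then choose each row of $\Gm$ generically subject to its equations. Then $\Gm$ is generic.
\end{theorem}

In other words, it does not matter which matrix is chosen first. Without zero patterns, order independence of this kind is the central idea of Lov\'asz, Saks and Schrijver on orthogonal representations \cite{LSS,Gortler}, and Step~1 below is a version of their exchange argument. Their general-position property is not available under zero patterns. When one side has full support, (\ref{eq:hall}) is a condition of the type that governs zero patterns of MDS codes \cite{Dau}. Step~5 was suggested by the projective reconstruction theorem of \cite{Hartley}, although that theorem is not used.

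\begin{IEEEproof}
We may take $\KK$ algebraically closed. Let $\Vc_H$ be the set of solutions in which, for every $k$, the vectors $\hv_j|_{T_k}$ with $(k,j)\in E$ are independent. By (\ref{eq:hall}) this holds for generic $\Hm$. Thus $\Vc_H$ is a vector bundle over a nonempty open set of matrices $\Hm$, and it is irreducible. Its generic points are the solutions described in the theorem, and we call them {\em $H$-first}. Define $\Vc_G$ and {\em $G$-first} points symmetrically.

Call the system {\em reversible} if $\Vc_H\cap\Vc_G\neq\emptyset$. Both sets are irreducible and open in the set of solutions, so in that case they have the same generic points. It therefore suffices to prove that (\ref{eq:hall}) implies reversibility. Note that enlarging the supports, with $E$ fixed, preserves reversibility, since a point of $\Vc_H\cap\Vc_G$ remains one.

Take a counterexample that minimizes $|E|$ and then $\sum_k|T_k|+\sum_j|S_j|$. Discard the rows and columns that occur in no equation, and the elements of $\Rc$ that occur in no support. By minimality, removing any element from any support violates (\ref{eq:hall}). In particular, $\Rc=T(\Dc)=S(\Jc)$. Moreover, deleting rows or columns always gives a reversible system.

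{\em Step 1: $E=\Dc\times\Jc$ and $|\Dc|,|\Jc|\geq2$.}
Suppose that $(k,j)\notin E$. Start from a point that is both $H$-first and $G$-first for the system without row $k$ and column $j$. Append $\gv_k$ and $\hv_j$, chosen generically subject to their equations. These two choices do not constrain each other. Without $\gv_k$ we have a $G$-first point of the system without row $k$, and that point is also $H$-first. Hence the whole solution is $H$-first. By symmetry it is $G$-first, a contradiction.

If $\Dc=\{k\}$, then by (\ref{eq:hall}) the columns of a generic $\Hm$ are independent on $T_k\setminus\{i\}$ for every $i$. At an $H$-first point, $\gv_k$ therefore has no zero on $T_k$, and the point lies in $\Vc_G$. So $|\Dc|\geq2$, and likewise $|\Jc|\geq2$.

Deleting columns from a $G$-first point leaves a $G$-first point of a reversible system. This gives a fact that we use repeatedly.
\begin{itemize}
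\item[(F)] At a $G$-first point, every proper subset of the columns is generic, and is independent on each $T_k$. The symmetric statement holds for the rows at an $H$-first point.
\end{itemize}

{\em Step 2: a pairing of rank one.}
Fix $k$ and $j$, and again take a point that is both $H$-first and $G$-first for the system without row $k$ and column $j$. Define
\begin{align*}
\Pc&=\{\gv\in\Omega^{T_k}:\ \gv\cdot\hv_\ell=0\mbox{ for all }\ell\neq j\},\\
\Qc&=\{\hv\in\Omega^{S_j}:\ \gv_\ell\cdot\hv=0\mbox{ for all }\ell\neq k\}.
\end{align*}
Choose $\hv_j$ generically in $\Qc$, and then $\gv_k$ generically in $\Pc\cap\hv_j^\perp$. As in Step~1, this gives an $H$-first point. Its columns are independent on $T_k$, so $\hv_j$ is not orthogonal to $\Pc$. The opposite order gives a $G$-first point.

In either order, $(\gv_k,\hv_j)$ has transcendence degree $\dim\Pc+\dim\Qc-1$ over the earlier choices, and it lies on the quadric $\gv\cdot\hv=0$ in $\Pc\times\Qc$. If the pairing between $\Pc$ and $\Qc$ had rank at least two, this quadric would be irreducible. Both orders would give generic points of it, and the system would be reversible. Hence the pairing has rank one.

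At the $G$-first point, $\hv_j\perp\gv_k$ now forces $\hv_j\perp\Pc$. Thus, at every $G$-first point and for all $k$ and $j$,
\begin{equation}
\hv_j|_{T_k}=\sum_{\ell\neq j}\mu_{k\ell}\,\hv_\ell|_{T_k},\qquad\mbox{with all }\mu_{k\ell}\neq0. \label{eq:dep}
\end{equation}
The coefficients, which also depend on $j$, are nonzero by (F). Also by (F), $\hv_j$ has no zero on $S_j$. So (\ref{eq:dep}) shows that each element of $\Rc$ lies in at least two of the sets $S_j$.

{\em Step 3: for nonempty $D\subsetneq\Dc$ and $J\subsetneq\Jc$,}
\begin{equation}
|T(D)\cap S(J)|\ \geq\ |D|+|J|+1. \label{eq:slack}
\end{equation}
Put $B=T(D)\cap S(J)$, and apply Step~2 with some $k\in D$ and $j\in J$. Enlarge $\Pc$ by the rows in $D\setminus\{k\}$ and $\Qc$ by the columns in $J\setminus\{j\}$. Let $\Pc'$ and $\Qc'$ be the restrictions of the enlarged spaces to $B$. Restriction does not change inner products between these spaces, and each added vector is orthogonal to the whole opposite space. The pairing of $\Pc'$ and $\Qc'$ therefore has rank one, and
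\begin{equation*}
\dim\Pc'+\dim\Qc'\leq|B|+1 .
\end{equation*}
At the $H$-first point of Step~2, the rows in $D$ are independent on $S_j$ by (F), hence on $B$. They are orthogonal to $\hv_j$, whereas some vector of $\Pc$ is not. Thus $\dim\Pc'\geq|D|+1$. Symmetrically, $\dim\Qc'\geq|J|+1$, and (\ref{eq:slack}) follows.

{\em Step 4: $|S_j|=|\Dc|+1$ for every $j$.}
Call a nonempty set $J$ tight if $|S(J)|=|\Dc|+|J|$. Let $i\in S_j$. Removing $i$ from $S_j$ violates (\ref{eq:hall}), so (\ref{eq:hall}) holds with equality for some $(D,J)$ with $j\in J$ and $i\notin S(J\setminus\{j\})$. The end of Step~2 gives $J\neq\Jc$, and then (\ref{eq:slack}) gives $D=\Dc$. Hence $J$ is tight.

By (\ref{eq:hall}) and the submodularity of $|S(\cdot)|$, the tight sets containing $j$ are closed under intersection. The smallest one, $J_0$, thus satisfies $S_j\cap S(J_0\setminus\{j\})=\emptyset$. If $J_0\neq\{j\}$, then
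\begin{equation*}
|S(J_0)|\geq(|\Dc|+1)+(|\Dc|+|J_0|-1),
\end{equation*}
which contradicts tightness. So $\{j\}$ is tight.

{\em Step 5: one column is multilinear in the others.}
Fix $j$, and let $\Hm'$ be $\Hm$ without column $j$. At a $G$-first point $\Hm'$ is generic. Consider the vectors in $\Omega^{S_j}$ whose restriction to each $T_k$ lies in the column span of $\Hm'|_{T_k}$. By (\ref{eq:dep}), $\hv_j$ is such a vector. All such vectors are orthogonal to the rows of $\Gm$, whose restrictions to $S_j$ are $|S_j|-1$ independent vectors. So they form a line.

This line is defined over $\KK(\Hm')$. It is therefore spanned by a vector $\Phi(\Hm')$ of polynomials with no common factor, which is unique up to a constant. Scaling a column of $\Hm'$ leaves the line unchanged, and scaling row $i$ scales its $i$-th coordinate. By uniqueness, $\Phi$ is homogeneous in each column, and there are integers $e_i$ such that
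\begin{equation}
\Phi(\tv\Hm')=\Big(\prod_{i\in\Rc}t_i^{e_i}\Big)\,\tv\,\Phi(\Hm') \label{eq:weight}
\end{equation}
for every invertible $\tv=\mbox{diag}(t_i)$.

We claim that $\Phi$ has degree one in each column $\ell\neq j$. Let $\Hm''$ consist of the columns other than $j$ and $\ell$, fixed and generic. Write $\phi(\xv)$ for $\Phi$ as a function of column $\ell$, and let $d$ be its degree. Let $\pi_k$ denote restriction to $T_k$ modulo the columns of $\Hm''$. For generic $\xv$, (\ref{eq:dep}) and (F) give two properties:
\begin{itemize}
\item $\pi_k\phi(\xv)$ and $\pi_k\xv$ are nonzero and proportional for every $k$;
\item $\phi(\xv)$ spans a line that is generic in $\Omega^{S_j}$ over $\KK(\Hm'')$.
\end{itemize}
Choose $\xv_1,\xv_2$ generically, and let $\yv_1,\yv_2$ be generic multiples of $\phi(\xv_1),\phi(\xv_2)$. Then $(\Hm'',\yv_1,\yv_2)$ is a generic matrix.

Now delete one row $k_0$ from the system, and replace the support $S_\ell$ by a second copy of $S_j$. The new system satisfies (\ref{eq:hall}) because of (\ref{eq:slack}). It has fewer equations, so it is reversible. Complete $(\Hm'',\yv_1,\yv_2)$ to an $H$-first point of it, with rows $\gv'_k$, $k\neq k_0$. These $|S_j|-2$ rows are independent on $S_j$, so their annihilator in $\Omega^{S_j}$ is the span of $\yv_1$ and $\yv_2$. Also, $\pi_k\yv_1$ and $\pi_k\yv_2$ are independent for $k\neq k_0$.

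Let $\xv=s_1\xv_1+s_2\xv_2$ with generic $s_1,s_2$. By the first property, $\pi_k\phi(\xv)$ lies in the span of $\pi_k\yv_1$ and $\pi_k\yv_2$. Hence $\gv'_k\cdot\phi(\xv)=0$ for all $k\neq k_0$, and $\phi(\xv)$ lies in the span of $\yv_1$ and $\yv_2$. Fix one $k\neq k_0$ and write $\pi_k\xv_a=c_a\pi_k\yv_a$, where $c_a\neq0$. Applying $\pi_k$ shows that
\begin{equation*}
\phi(s_1\xv_1+s_2\xv_2)=f(s_1,s_2)\,(s_1c_1\yv_1+s_2c_2\yv_2)
\end{equation*}
for a rational function $f$. Both $s_1f$ and $s_2f$ are polynomials, so $f$ is a binary form of degree $d-1$. By Gauss's lemma the coordinates of $\phi$ have no common factor. Their common zeros in projective space thus have codimension at least two, and they miss a generic line. So $f$ has no projective zero, and $d=1$.

{\em Step 6: counting degrees.}
For each $k$, write $\Phi|_{T_k}=\Hm'|_{T_k}\lv_k$. The entries $\lambda_{k\ell}$ of $\lv_k$ are rational functions of $\Hm'$, all nonzero by (\ref{eq:dep}). In fact they are polynomials. An irreducible factor of a denominator would involve a variable from some row $i$, and by Cramer's rule it would divide every maximal minor of $\Hm'|_{T_k}$. But by (\ref{eq:hall}) some nonzero maximal minor avoids row $i$.

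By (\ref{eq:weight}), $\lv_k$ is homogeneous of degree $e_i$ in row $i$ of $\Hm'$. Hence $e_i\geq0$. By Step~5, $\Phi$ has total degree $|\Jc|-1$, so $\sum_ie_i=|\Jc|-2$.

Let $i\in\Rc\setminus S_j$, and pick $k$ with $i\in T_k$. Then
\begin{equation*}
\sum_{\ell:\,i\in S_\ell}h_{i\ell}\,\lambda_{k\ell}=\Phi_i=0 ,
\end{equation*}
and the sum is not empty. If $e_i=0$, then $\lv_k$ does not involve the variables $h_{i\ell}$, and the $\lambda_{k\ell}$ in this sum would all vanish. So $e_i\geq1$ for every $i\notin S_j$. With Step~4 this gives
\begin{equation*}
|\Rc|\leq|S_j|+|\Jc|-2=|\Dc|+|\Jc|-1,
\end{equation*}
which contradicts (\ref{eq:hall}) for the pair $(\Dc,\Jc)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$K$-Unicast Two-Hop Network over $\FF_q$}\label{sec:ff}

There are $K\geq2$ sources, a set $\Rc$ of $N$ relays, and $K$ destinations. The {\em topology} specifies the set $S_j$ of relays that hear source $j$ and the set $T_k$ of relays heard by destination $k$. There are no other links. Source $j$ sends $X_j\in\FF_q$, and relay $i$ sends $U_i\in\FF_q$. Relay $i$ and destination $k$ receive
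\begin{equation}
Y_i=\sum_{j:\,i\in S_j}h_{ij}X_j,\qquad Z_k=\sum_{i\in T_k}g_{ki}U_i . \label{eq:model}
\end{equation}
The matrices $\Hm=(h_{ij})$ and $\Gm=(g_{ki})$ are constant in time and known everywhere.

Destination $k$ wants the message $W_k$ of source $k$, and the messages are independent and uniform. In a code of length $n$, each source sends a function of its message, and each relay may send any function of its whole received block. This includes causal relaying. The sum capacity $C_{\rm sum}$ is defined with vanishing average error probability. Clearly $C_{\rm sum}\leq K\log q$.

\begin{definition}\label{def:bottle}
Let $A\subseteq\Rc$. Source $j$ {\em reaches} destination $k$ through $A$ if $A\cap S_j\cap T_k\neq\emptyset$. A {\em bottleneck} of $A$ is a pair of disjoint nonempty sets $D,J\subseteq\{1,\ldots,K\}$ such that every source in $J$ reaches every destination in $D$ through $A$, and
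\begin{equation*}
|A\cap T(D)\cap S(J)|<|D|+|J| .
\end{equation*}
The topology is {\em manageable} if there is a set $A$ with no bottleneck through which every source reaches its own destination. \hfill$\lozenge$
\end{definition}

The word is borrowed from the related two-user notion of \cite{TwoUnicast}. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a topology, and draw the coefficients of its links independently and uniformly from the nonzero elements of $\FF_q$. Let $q\to\infty$ along any sequence of prime powers.
\begin{itemize}
\item[(a)] If the topology is manageable, then for every $\epsilon>0$, with probability tending to one, all users can simultaneously achieve the rate $(1-\epsilon)\log q$. The scheme has zero error and uses no symbol extension. In a fixed characteristic $p$ it can be taken $\FF_p$-linear.
\item[(b)] Otherwise, with probability tending to one,
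\begin{equation*}
C_{\rm sum}\leq\big(K-K^{-K^2}\big)\log q .
\end{equation*}
\item[(c)] Manageability can be decided in time polynomial in $K$ and $N$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The three parts are proved in Sections~\ref{sec:scheme}, \ref{sec:converse} and~\ref{sec:test}.
\end{IEEEproof}

The criterion tells us how many relays make up for randomly missing links.

\begin{corollary}\label{cor:random}
Let each of the $2KN$ possible links be present independently with a fixed probability $\theta\in(0,1)$. Let $K\to\infty$ with $N/K\to\rho\in(0,\infty)$. The probability that the topology is manageable tends to one if $\rho\theta>1$, and to zero if $\rho\theta<1$.
\end{corollary}
\begin{IEEEproof}
The properties of the random graph used below hold with probability tending to one, by the Chernoff bound and a union bound over polynomially many sets.

If $\rho\theta>1$, fix $s$ with $\rho\theta(1-(1-\theta)^s)>1$. Any source and any destination share at least $2s$ relays. Any one destination and any $s$ sources have at least $K$ relays between them, and so do any one source and any $s$ destinations. Since disjoint sets satisfy $|D|+|J|\leq K$, the set $A=\Rc$ has no bottleneck, and it connects every pair.

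If $\rho\theta<1$, fix $\beta\in(\rho\theta,1)$ and $s\geq2$ with $1-(1-\theta)^s>\beta$. Then $|T_1|<\beta K$, every relay hears at least $s$ sources, and any $s$ relays together hear at least $\beta K$ sources. Suppose that $A$ is as in Definition~\ref{def:bottle}. Take $D=\{1\}$, and let $J$ consist of the sources other than $1$ that are heard by the nonempty set $A\cap T_1$. Since $(D,J)$ is not a bottleneck, $|A\cap T_1|$ is at least the number of sources that $A\cap T_1$ hears. This gives first $|A\cap T_1|\geq s$ and then $|A\cap T_1|\geq\beta K$, a contradiction.
\end{IEEEproof}

\begin{remark}
A fully connected topology is manageable exactly when $N\geq K$, in agreement with \cite{Cake}. For the $2\times2\times2$ network over $\FF_{p^m}$, part (a) gives the normalized sum-rate $2$ also when $m$ is fixed and $p\to\infty$. In that limit the linear scheme of \cite{HongCaire} gives $2-1/m$. \hfill$\lozenge$
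\end{remark}

\begin{remark}
It is not enough to test one source or one destination at a time. Take $K=4$. Let three relays hear sources $1,2,3$ and be heard by destinations $3,4$. Add one relay from source $3$ to destination $4$, and one private relay for each of the users $1,2,4$. The only bottleneck of $\Rc$ is $D=\{3,4\}$, $J=\{1,2\}$. The procedure of Section~\ref{sec:converse} removes the three shared relays and so disconnects user $3$. Hence this topology is not manageable. \hfill$\lozenge$
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem~\ref{thm:main}: Achievable scheme}\label{sec:scheme}

Let $A$ be as in Definition~\ref{def:bottle}. The other relays send zero, so we may assume $A=\Rc$. Let $\KK$ be $\mathbb{Q}$ or a prime field $\FF_p$; we specify the choice at the end.

\begin{lemma}\label{lem:virtual}
There are matrices $\tilde\Hm$ and $\tilde\Gm$ over $\Omega$ with the zero patterns of the two hops, each generic, such that
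\begin{equation}
\tilde\Gm\tilde\Hm=\mbox{diag}(\delta_1,\ldots,\delta_K),\qquad\delta_k\neq0. \label{eq:diag}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $E$ consist of the pairs $(k,j)$ such that $j\neq k$ and $T_k\cap S_j\neq\emptyset$. The absence of bottlenecks is condition (\ref{eq:hall}). Take the solution given by Theorem~\ref{thm:hall}. The off-diagonal entries of the product that are not in $E$ vanish because the supports are disjoint.

Fix $k$. Any $s\geq1$ columns $j$ with $(k,j)\in E$ meet at least $s+1$ rows of $T_k$, and column $k$ meets at least one. By Hall's theorem, all these columns together with column $k$ are independent on $T_k$. Row $k$ was chosen generically subject to its equations, so it is not orthogonal to column $k$.
\end{IEEEproof}

We next choose finite signal sets for this virtual network, using monomials as in \cite{Cadambe,Motahari}.

\begin{lemma}\label{lem:sets}
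For every $\epsilon>0$ there are finite sets $\Ac_0\subseteq\Ac_1\subseteq\Ac_2\subset\Omega$, with $|\Ac_0|\geq2$, such that
\begin{equation*}
\sum_j\tilde h_{ij}\Ac_0\subseteq\Ac_1,\qquad\sum_i\tilde g_{ki}\Ac_1\subseteq\Ac_2
\end{equation*}
for all $i$ and $k$, and $M=|\Ac_2-\Ac_2|$ satisfies $M\leq|\Ac_0|^{1+\epsilon}$.
\end{lemma}
\begin{IEEEproof}
Let $V_t$ be the additive group generated by the monomials of degree at most $t$ in the entries of $\tilde\Hm$ and $\tilde\Gm$. It is a finite-dimensional $\FF_p$-space or a free abelian group of finite rank. Its dimension or rank $v_t\geq1$ grows at most polynomially, so $v_{t+2}<(1+\epsilon)v_t$ for some $t$.

If $\KK=\FF_p$, take $\Ac_s=V_{t+s}$. If $\KK=\mathbb{Q}$, fix a basis of each group, and let $\Ac_s$ consist of the elements of $V_{t+s}$ with coordinates in $[-c^sb,c^sb]$. The inclusions hold for a large integer $c$ that does not depend on the integer $b$. Then $M=(4c^2b+1)^{v_{t+2}}$ and $|\Ac_0|=(2b+1)^{v_t}$, so it suffices to take $b$ large.
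\end{IEEEproof}

We now embed these sets in the physical hops. Let $\cal O$ be the ring generated by the entries of $\tilde\Hm$. Since $\tilde\Hm$ is generic, $\cal O$ is a polynomial ring over $\mathbb{Z}$ or $\FF_p$. Choose a basis of the $\KK(\tilde\Hm)$-span of $\Ac_2$. After clearing denominators, $\Ac_2$ lies in a free $\cal O$-module $\Lambda\subset\Omega$ of some rank $d$. Substituting $h_{ij}$ for $\tilde h_{ij}$ in the coordinates gives an additive map $\psi:\Lambda\to\FF_q^d$. If $\Hm$ is not a zero of a certain fixed nonzero polynomial, then $\psi$ vanishes at no nonzero element of $\Ac_2-\Ac_2$. Assume this, and assume the analogous condition on $\Gm$.

Put $r=\fl{\log q/\log M}$. For $\xi_1,\ldots,\xi_r\in\FF_q^d$, define
\begin{equation}
\Psi_1(a_1,\ldots,a_r)=\sum_{s=1}^r\xi_s\cdot\psi(a_s) \label{eq:embed}
\end{equation}
on $\Lambda^r$. If the $\xi_s$ are independent and uniform, each nonzero difference of two elements of $\Ac_2^r$ is mapped to zero with probability $1/q$. There are fewer than $M^r\leq q$ such differences. So we can fix the $\xi_s$ such that $\Psi_1$ is injective on $\Ac_2^r$. Construct $\Psi_2$ in the same way from $\tilde\Gm$ and $\Gm$. Both maps are additive, and
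\begin{equation}
\Psi_1(\tilde h_{ij}\vv)=h_{ij}\Psi_1(\vv),\quad\Psi_2(\tilde g_{ki}\vv)=g_{ki}\Psi_2(\vv). \label{eq:inter}
\end{equation}

\subsubsection{Encoding at the sources}
Source $j$ has a message $\wv_j\in\Ac_0^r$ and sends $X_j=\Psi_1(\wv_j)$.

\subsubsection{Relaying operations}
By (\ref{eq:inter}), relay $i$ receives
\begin{equation*}
Y_i=\Psi_1(\uv_i),\qquad\uv_i=\sum_j\tilde h_{ij}\wv_j\in\Ac_1^r .
\end{equation*}
It recovers $\uv_i$ and sends $U_i=\Psi_2(\uv_i)$.

\subsubsection{Decoding at the destinations}
By (\ref{eq:inter}) and (\ref{eq:diag}),
\begin{equation*}
Z_k=\Psi_2\Big(\sum_i\tilde g_{ki}\uv_i\Big)=\Psi_2(\delta_k\wv_k).
\end{equation*}
The argument lies in $\Ac_2^r$ and $\delta_k\neq0$, so destination $k$ recovers $\wv_k$. Each user has rate
\begin{equation*}
r\log|\Ac_0|\geq\frac{\log q-\log M}{1+\epsilon},
\end{equation*}
which exceeds $(1-\epsilon)\log q$ for large $q$.

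It remains to choose $\KK$. In a fixed characteristic $p$ we take $\KK=\FF_p$, and all the maps are $\FF_p$-linear. In general, the construction with $\KK=\mathbb{Q}$ involves two nonzero integer polynomials, which remain nonzero modulo every prime above some $p_0$. We use it in those characteristics, and we take $\KK=\FF_p$ for $p\leq p_0$. Thus finitely many constructions cover all $q$. By the Schwartz--Zippel lemma, the assumptions on $\Hm$ and $\Gm$ fail with probability $O(1/q)$. This proves (a).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem~\ref{thm:main}: Converse}\label{sec:converse}

\begin{lemma}\label{lem:minimal}
Let $(D,J)$ be a bottleneck of $A$ that is minimal under inclusion, and let $B=A\cap T(D)\cap S(J)$. Then $|B|=|D|+|J|-1$. Any $|D|$ relays of $B$ can be matched to $D$ along links, and any $|J|$ relays of $B$ can be matched to $J$.
\end{lemma}
\begin{IEEEproof}
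If $|D|=|J|=1$, then $|B|=1$. Otherwise, apply minimality to a pair with one element fewer to get $|B|\geq|D|+|J|-1$, so equality holds. Together with minimality, this shows that every nonempty $D'\subseteq D$ has at least $|D'|+|J|-1$ neighbors in $B$. Hall's condition therefore survives the removal of any $|J|-1$ relays. The statement for $J$ is symmetric.
\end{IEEEproof}

\textbf{Pruning:} Start with $A=\Rc$. While $A$ has a bottleneck, choose a minimal one and remove its set $B$ from $A$.

Each round disconnects some source from some other user's destination. So the procedure stops after $\tau\leq K(K-1)$ rounds. We show that near full rate, the removed relays send almost nothing.

\begin{lemma}\label{lem:converse}
Suppose that every square submatrix of $\Hm$ or $\Gm$ whose links contain a perfect matching is invertible. If some source does not reach its own destination through the final set $A$, then $C_{\rm sum}\leq(K-K^{-\tau})\log q$.
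\end{lemma}
\begin{IEEEproof}
Consider codes with rates $R_k$ and vanishing error probability. All signals below are blocks of length $n$, and we omit terms that are $o(n)$. Put $L=n\log q$, $\Delta_k=L-nR_k\geq0$ and $\Delta=\sum_k\Delta_k$. Write $\Delta_J$ for the sum over a set $J$. Fano's inequality gives
\begin{equation}
H(X_k)\geq L-\Delta_k,\qquad H(Z_k|W_k)\leq\Delta_k . \label{eq:fano}
\end{equation}

At a given round, let $F=\Rc\setminus A$ and $\eta=\sum_{i\in F}H(U_i)$. Let $(D,J)$ be the chosen bottleneck, and let $i\in B$. Split $B$ into a set $B_1$ of size $|J|-1$ and a set $B_2$ of size $|D|$, with $i\in B_2$. Define
\begin{equation*}
\Theta=\big(W_{J^c},\,Y_{B_1},\,Y_{\Rc\setminus S(J)}\big).
\end{equation*}
The last component is a function of the first.

By Lemma~\ref{lem:minimal}, the channel from $J$ to $B_1\cup\{i\}$ is invertible. Since the sources are independent, (\ref{eq:fano}) gives
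\begin{equation}
H(Y_i,Y_{B_1}|W_{J^c})\geq|J|L-\Delta_J . \label{eq:joint}
\end{equation}
Each received block has entropy at most $L$. Hence $H(Y_i|\Theta)\geq L-\Delta_J$, and
\begin{equation}
I(U_i;\Theta)\leq I(Y_i;\Theta)\leq\Delta_J . \label{eq:first}
\end{equation}

Every relay heard by $D$ belongs to $F$, to $\Rc\setminus S(J)$, to $B_1$ or to $B_2$. The channel from $B_2$ to $D$ is invertible by Lemma~\ref{lem:minimal}. So $(\Theta,U_F,Z_D)$ determines $U_i$. As $D$ and $J$ are disjoint, $\Theta$ contains $W_D$, and (\ref{eq:fano}) gives
\begin{equation}
H(U_i|\Theta)\leq\eta+\Delta_D . \label{eq:second}
\end{equation}

Adding (\ref{eq:first}) and (\ref{eq:second}), we get $H(U_i)\leq\eta+\Delta$ for every $i\in B$. Since $|B|\leq K-1$, each round multiplies $\eta+\Delta$ by at most $K$. At the end, $\eta+\Delta\leq K^\tau\Delta$.

Finally, suppose that source $k$ does not reach destination $k$ through the final set $A$. Then $Z_k$ is a function of $U_F$ and the other users' messages. Therefore
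\begin{equation}
L-\Delta\leq nR_k\leq\eta, \label{eq:last}
\end{equation}
and so $L\leq K^\tau\Delta$. This is the stated bound.
\end{IEEEproof}

The hypothesis on submatrices fails with probability $O(1/q)$. The final set $A$ has no bottleneck, so if the topology is not manageable, some user is disconnected in it. This proves (b).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem~\ref{thm:main}: Testing the condition}\label{sec:test}

If pruning leaves every user connected, the topology is manageable by definition. If it does not, Lemma~\ref{lem:converse} and part (a) show that the topology is not manageable. So any one run of the procedure decides the question, and we only need to find minimal bottlenecks efficiently.

Fix sets $D_0,J_0$ and distinct users $k_0\in D_0$, $j_0\in J_0$ such that $j_0$ reaches $k_0$ through $A$. Build a flow network as follows.
\begin{itemize}
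\item Join a super-source to each source in $J_0$, and join each destination in $D_0$ to a super-sink. These arcs have capacity one, except that those at $j_0$ and $k_0$ are infinite.
\item Give the relays of $A$ vertex capacity one, and give their links infinite capacity.
\item Add an infinite arc from source $j$ to destination $k$ whenever $j=k$ or $j$ does not reach $k$ through $A$.
\end{itemize}
Let $J\ni j_0$ and $D\ni k_0$ be the terminals whose arcs are not in a given finite cut. No added arc may join $J$ to $D$, and the cut must contain all relays between them. The cheapest such cut has value
\begin{equation*}
|D_0|+|J_0|-|D|-|J|+|A\cap T(D)\cap S(J)| .
\end{equation*}
Thus $(D_0,J_0)$ contains a bottleneck through $k_0$ and $j_0$ if and only if the maximum flow is less than $|D_0|+|J_0|$. Trying all $(k_0,j_0)$ tests whether $(D_0,J_0)$ contains any bottleneck.

Start with $D_0=J_0=\{1,\ldots,K\}$, and delete single elements as long as a bottleneck remains inside. What is left is a minimal bottleneck. This proves (c).

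%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$K$-Unicast Two-Hop Gaussian Network}\label{sec:gauss}

Now let the signals and gains in (\ref{eq:model}) be real. Add independent unit-variance white Gaussian noise at every receiver, and impose an average power constraint $P$ on every transmitter.

\begin{theorem}\label{thm:gauss}
Suppose that within each hop the link gains are algebraically independent over $\mathbb{Q}$, as is the case for almost all gains. If the topology is manageable, then
\begin{equation*}
\lim_{P\to\infty}\frac{C_{\rm sum}(P)}{\frac12\log P}=K .
\end{equation*}
Otherwise, the limit superior of this ratio is at most $K-K^{-K^2}$.
\end{theorem}

\begin{IEEEproof}
\textbf{Achievability:} Use Section~\ref{sec:scheme} with $\KK=\mathbb{Q}$, so that $\psi$ takes values in $\mathbb{R}^d$. By algebraic independence, $\psi$ vanishes at no nonzero element of $\Ac_2-\Ac_2$. Draw the $\xi_s$ in (\ref{eq:embed}) independently and uniformly from $[0,1]^d$. There are constants $c_1,c_2$, independent of $r$, such that $|\Psi_1|\leq c_1r$ on $\Ac_2^r$ and
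\begin{equation*}
\Pr\{|\Psi_1(\vv)|<\gamma\}\leq c_2\gamma
\end{equation*}
for every $\gamma>0$ and every nonzero difference $\vv$. By the union bound, some choice separates the points of $\Ac_2^r$ by at least $1/(c_2M^r)$. The same holds for $\Psi_2$.

Let $r$ be the largest integer with $r^2M^r\leq\sqrt P$, and scale both maps by $\sqrt P/(c_1r)$. The power constraints are met, and the minimum distances are at least $r/(c_1c_2)$, which tends to infinity with $P$. Each relay rounds its observation to the nearest point of $\Psi_1(\Ac_1^r)$, and each destination rounds to the nearest point of $\Psi_2(\Ac_2^r)$. The end-to-end symbol error probability tends to zero.

With independent uniform inputs, each user sees a memoryless channel. By Fano's inequality its mutual information is at least
\begin{equation*}
(1-o(1))\,r\log|\Ac_0|\ \geq\ \frac{1-o(1)}{1+\epsilon}\cdot\frac12\log P .
\end{equation*}
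Random outer codes achieve this rate, and $\epsilon$ is arbitrary. The cut-set bound at the destinations gives the matching upper bound.

\textbf{Converse:} We follow Lemma~\ref{lem:converse}, whose hypothesis on submatrices holds by algebraic independence. Put $L=\frac n2\log P$ with $P\geq1$. We omit terms that are $O(n)$ with constants independent of $P$. Floors of vectors are taken coordinatewise.

We use two standard facts about random vectors $V,V'\in\mathbb{R}^n$ of finite power. First, if $\mathbb{E}\|V-V'\|^2=O(n)$, then $H(\fl V|V')=O(n)$, because integer variables of bounded second moment have bounded entropy. Second, if $\Xi$ is independent standard Gaussian noise, then $h(V+\Xi)=H(\fl V)+O(n)$. Indeed,
\begin{equation*}
I(V;V+\Xi)=I(\fl V;V+\Xi)+I(V;V+\Xi\,|\,\fl V),
\end{equation*}
where the first term is $H(\fl V)-O(n)$ and the second is $O(n)$. Both facts also hold conditionally.

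Let $\bar Z_k$ be the noiseless part of $Z_k$. Given $\fl{X_k}$ and the other messages, the relays together obtain only $O(n)$ bits about $W_k$. Also, $nR_k\leq h(Z_k)-h(Z_k|W_k)$ and $h(Z_k)\leq L$. So (\ref{eq:fano}) becomes
\begin{equation*}
H(\fl{X_k})\geq L-\Delta_k,\qquad H(\fl{\bar Z_k}|W_k)\leq\Delta_k .
\end{equation*}
Keep $\Theta$ as before, and set $\eta=\sum_{i\in F}H(\fl{U_i})$.

The triple $(Y_i,Y_{B_1},W_{J^c})$ determines $X_J$ with mean square error $O(n)$. Hence (\ref{eq:joint}) holds for differential entropy. Given $W_{J^c}$, the signals $Y_{\Rc\setminus S(J)}$ are independent of $(Y_i,Y_{B_1})$. Each received block has differential entropy at most $L$, so (\ref{eq:first}) holds for $\fl{U_i}$.

Next, $(\Theta,\fl{U_F},\fl{\bar Z_D})$ determines $U_i$ up to a bounded error in each coordinate. So (\ref{eq:second}) holds for $\fl{U_i}$, and again $\eta+\Delta\leq K^\tau\Delta$ at the end of the pruning.

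For a disconnected user $k$, condition on the other messages and on $Y_{\Rc\setminus S_k}$, which are jointly independent of $W_k$. Then $\fl{U_F}$ determines $\bar Z_k$ up to a bounded error in each coordinate, and (\ref{eq:last}) follows. We conclude that
\begin{equation*}
C_{\rm sum}(P)\leq\frac{K-K^{-\tau}}{2}\log P+O(1),
\end{equation*}
with $\tau\leq K(K-1)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
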